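# Ensemble Learning for AUC Maximization: A Sharp Threshold for Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

A stacked classifier is asymptotically optimal for the area under the ROC curve (AUC) if its AUC risk, divided by that of the best weighted combination of the base models, tends to one. Let $M$ be the number of base models, $N$ the size of the smaller class, and $\xi$ the best attainable risk. A recent theorem proves optimality when $N\xi^2/M^3\to\infty$, provided that surrogate regret controls AUC regret within the stacking class. We remove this proviso by minimizing the cross-validated AUC risk itself, and we determine how many observations are needed. If the stacked scores have class-conditional densities bounded by $L$ and $M\xi\ge L^2$, asymptotic optimality is attainable if and only if
$$\frac{N\xi^{3/2}}{L^2\ln(eM\xi/L^2)}\to\infty .$$
For $L^2\le M<L^2/\xi$, the threshold is $N\xi\gg L\sqrt M$, up to one logarithmic factor. The lower bounds apply to every meta-learner, linear or not. The upper bound is nonasymptotic and accounts for cross-validation and refitting of the base models.

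## 1 Introduction

The AUC is the probability that a score ranks a random positive instance above a random negative one. It does not depend on the class proportions, which makes it a standard criterion when one class is rare. When several fitted models are available, stacking combines their predictions with weights learned from out-of-fold data.

LeDell et al. (2016) proposed choosing these weights by maximizing a cross-validated AUC. The paper *Ensemble Learning for AUC Maximization via Surrogate Loss* (Anonymous) introduced ELAM, which minimizes a pairwise logistic loss instead. Its main result, Theorem 2, gives asymptotic optimality in AUC risk.

That result has two substantial restrictions. Its Assumption 8 postulates that nearly minimizing the surrogate over the weights nearly minimizes the AUC risk. Its Assumption 9 requires $M^3/(N\xi^2)\to0$, which excludes large libraries and very accurate ensembles. We ask what is actually needed. Our contributions are as follows:

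- We prove a finite-sample oracle inequality for cross-validated AUC stacking. It uses no calibration inequality and no correctly specified model.
- We prove a lower bound for arbitrary meta-learners. It gives the exact threshold for asymptotic optimality when $M\xi\ge L^2$.
- We show that, for fixed $L$ and $\xi$, any fixed risk ratio above one can be reached in polynomial time.
- We give an example with two base models in which our theorem applies and ELAM is not asymptotically optimal.

The table compares sufficient conditions for fixed $L$, with logarithms suppressed. Section 2.2 explains the middle row.

| Guarantee | Condition | Range when $M=N^a$, $\xi=N^{-b}$ |
|---|---|---|
| ELAM, under its Assumption 8 | $N\xi\gg M^3/\xi$ | $b<(1-3a)/2$ |
| VC and margin bounds | $N\xi\gg\min\{M,1/\xi\}$ | $b<\max\{1-a,\ 1/2\}$ |
| This paper | $N\xi\gg\sqrt{\min\{M,1/\xi\}}$ | $b<\max\{1-a/2,\ 2/3\}$ |

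For every $a>0$, the exponent in the last row is the best possible.

## 2 Preliminaries

### 2.1 Stacking Framework and AUC Maximization

We observe i.i.d. pairs $(y_i,\boldsymbol x_i)$, $i\le n$, with $y_i\in\{0,1\}$. We condition on the labels. The class sizes are $N_+$ and $N_-$, and $N=\min\{N_+,N_-\}$. The AUC risk of a score $f$ is
$$\Pr\{f(\boldsymbol x^+)<f(\boldsymbol x^-)\}+\tfrac12\Pr\{f(\boldsymbol x^+)=f(\boldsymbol x^-)\},$$
where $\boldsymbol x^+$ and $\boldsymbol x^-$ are fresh independent draws from the two classes. This risk is invariant under positive scaling, so we normalize nonnegative weights to the simplex
$$\mathcal W=\Big\{\boldsymbol w\in[0,1]^M:\sum_m w_m=1\Big\}.$$

Let $\hat{\boldsymbol z}(\boldsymbol x)\in[0,1]^M$ collect the predictions of the base models fitted on the whole sample. Let $\boldsymbol z(\boldsymbol x)\in[0,1]^M$ be nonrandom reference predictions. For parametric models, these are the predictions at the limiting parameter values. We write

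- $R(\boldsymbol w)$ for the AUC risk of $\boldsymbol w^\top\hat{\boldsymbol z}$, given the data;
- $R^*(\boldsymbol w)$ for the AUC risk of $\boldsymbol w^\top\boldsymbol z$;
- $\xi=\inf_{\mathcal W}R^*$.

Weights $\hat{\boldsymbol w}$ are *asymptotically optimal* if $R(\hat{\boldsymbol w})/\inf_{\mathcal W}R\xrightarrow{p}1$. All quantities may depend on $n$. The letters $c$ and $C$ denote positive universal constants whose values may change.

### 2.2 Related Works

**Ensemble learning in statistics.** The ratio form of optimality is standard in model averaging (Hansen, 2007; Zhang & Liu, 2023), and the ELAM paper applies it to the AUC. Tsybakov (2003) found the optimal rates of convex aggregation for squared loss. We study the corresponding question for the AUC, including the dependence on the oracle risk.

**Surrogate objectives for AUC maximization.** Gao & Zhou (2015) proved that the pairwise logistic loss is AUC-consistent over all measurable scores. Such guarantees need not survive restriction to a smaller class (Rudin & Wang, 2018; Mao et al., 2023). Exact AUC maximization over linear scores is NP-hard when the dimension varies (Zhou & Skiena, 2023).

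**Risk bounds for ranking.** VC theory gives excess AUC risk of order $\sqrt{M/N}$ (Agarwal et al., 2005; Clémençon et al., 2008). First-order classification bounds, applied to $N$ disjoint positive–negative pairs, need $N\xi\gg M$ to give a ratio tending to one. This remains so for the optimal learner of Mathiasen et al. (2026).

Margin bounds replace $M$ by about $\theta^{-2}\ln M$ at margin $\theta$ (Schapire et al., 1998; Koltchinskii & Panchenko, 2002; Rudin & Schapire, 2009; Gao & Zhou, 2013). Under a density bound, the cost of the margin is $o(\xi)$ when $\theta=o(\sqrt\xi/L)$, which leads to the condition $N\xi^2\gg L^2\ln M$. Boedihardjo (2025) obtained dimension-free $N^{-1/2}$ bounds for Lipschitz functions of linear scores. Our Lemma 4 is a bound of that kind which improves when the function has a small mean.

Our proofs use Maurey's random sparsification (Pisier, 1981) and chaining with averaged approximants, in the spirit of Audibert & Bousquet (2007). To our knowledge, the exponent $3/2$, the effective dimension $\sqrt M$, and the corresponding lower bounds are new.

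## 3 Stacking Method Based on $K$-Fold Cross-Validation

### 3.1 Cross-Validation Scheme

Split the sample into $K$ folds. Let $\tilde{\boldsymbol z}_i\in[0,1]^M$ be the predictions at $\boldsymbol x_i$ of the base models fitted without the fold containing $i$. Define
$$CV(\boldsymbol w)=\frac1{N_+N_-}\sum_{i:y_i=1}\sum_{j:y_j=0}\Big[\mathbb I\{\boldsymbol w^\top\tilde{\boldsymbol z}_i<\boldsymbol w^\top\tilde{\boldsymbol z}_j\}+\tfrac12\mathbb I\{\boldsymbol w^\top\tilde{\boldsymbol z}_i=\boldsymbol w^\top\tilde{\boldsymbol z}_j\}\Big].$$

### 3.2 Weight Optimization

For an integer $k\ge1$, let $\mathcal W_k$ consist of the weights in $\mathcal W$ whose entries are multiples of $1/k$. Put $\mathcal W_\infty=\mathcal W$.

**Algorithm 1.**

| Step | Action |
|---|---|
| Input | The data, $M$ base models, $K$, and $k\in\{1,2,\dots,\infty\}$ |
| Cross-validate | Compute $\tilde{\boldsymbol z}_1,\dots,\tilde{\boldsymbol z}_n$ |
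| Optimize | Choose any $\hat{\boldsymbol w}\in\arg\min_{\mathcal W_k}CV$ |
| Refit | Fit the base models on the whole sample |
| Output | The score $\hat{\boldsymbol w}^\top\hat{\boldsymbol z}(\cdot)$ |

With $k=\infty$, this is the method of LeDell et al. (2016) with pairs pooled across folds. It requires no knowledge of $L$ or $\xi$. With finite $k$, it can be run by sorting at most $M^k$ score vectors.

## 4 Theoretical Analysis

### 4.1 Asymptotic Optimality under AUC Risk

**Assumption 1.** *For every $\boldsymbol w\in\mathcal W$, both $\boldsymbol w^\top\boldsymbol z(\boldsymbol x^+)$ and $\boldsymbol w^\top\boldsymbol z(\boldsymbol x^-)$ have densities bounded by $L$.*

**Remark:** Necessarily $L\ge1$. The assumption holds with $L$ independent of $M$ if all base predictions increase, with slope bounded below, in one covariate whose density given the label and the other covariates is bounded. It takes the place of Assumption 7 of the ELAM paper, which bounds a conditional density of score differences. The two conditions are not equivalent.

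To measure the error in fitting the base models, let $\rho^2$ be the maximum, over $m\le M$ and the two classes, of
$$\frac1{N_\pm}\sum_{i\text{ in class }\pm}\big(\tilde z_{im}-z_m(\boldsymbol x_i)\big)^2
\quad\text{and}\quad
\mathbb E_{\boldsymbol x^\pm}\big(\hat z_m(\boldsymbol x^\pm)-z_m(\boldsymbol x^\pm)\big)^2 .$$
This quantity is random, and it is zero for base models fixed in advance. For $r\in(0,1]$, define the effective dimension
$$D(r)=L\min\Big\{\frac L{\sqrt r},\sqrt M\Big\}\Big(1+\Big|\ln\frac{Mr}{L^2}\Big|\Big).$$

**Theorem 1.** *Suppose Assumption 1 holds. Fix $\beta\in(0,1)$ and $r\in(0,1]$ such that $r\ge\xi$ and*
$$\varepsilon:=\sqrt{\frac{D(r)+\ln(1/\beta)}{Nr}}\le1 .$$
*Put*
$$\alpha=\varepsilon\ln\frac e\varepsilon+\frac{L\rho}{r^{3/4}}+\frac L{\sqrt{kr}} .$$
*With probability at least $1-\beta$, if $\alpha\le c$ then*
$$\xi-C\alpha r\le\inf_{\mathcal W}R\le R(\hat{\boldsymbol w})\le\xi+C\alpha r. \tag{1}$$
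*In particular, if $\xi>0$ and*
$$\frac{N\xi}{D(\xi)}\to\infty,\qquad \frac{L^2\rho^2}{\xi^{3/2}}\xrightarrow{p}0,\qquad\frac{k\xi}{L^2}\to\infty, \tag{2}$$
*then*
$$\frac{R(\hat{\boldsymbol w})}{\inf_{\boldsymbol w\in\mathcal W}R(\boldsymbol w)}\xrightarrow{p}1 .$$

**Remark:** We always have $D(r)\le2L^2r^{-1/2}\ln(eM)$. For fixed base models and $k=\infty$, the excess risk is therefore at most of order
$$L\xi^{1/4}\sqrt{\frac{\ln(eM)}N}+\Big(\frac{L^2\ln(eM)}N\Big)^{2/3},$$
apart from the factor $\ln(e/\varepsilon)$ in the first term. For fixed $L$ and $\xi$, optimality needs only $\ln M=o(N)$, $\rho\xrightarrow{p}0$ and $k\to\infty$.

**Remark:** Assumptions 1–3 of the ELAM paper, read uniformly in $m$ as in its proofs, give $\rho^2=O_p(M^2/n)$. Indeed, the squared parameter errors are $O_p(M/n)$, and the largest of the $M$ sample means of squared gradient envelopes is $O_p(M)$. For fixed $L$ and $k=\infty$, its growth condition $M^3/(n\xi^2)\to0$ thus implies (2). Its Assumptions 4, 5, 6 and 8 are not needed.

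**Remark:** The grid contributes at most $\eta$ to the risk ratio once $k\ge CL^2/(\xi\eta^2)$. For fixed $L$ and $\xi$, Algorithm 1 is therefore a polynomial-time approximation scheme. If also $M=n^{o(1)}$, the choice $k=\lceil\ln n/\ln(eM)\rceil$ satisfies the last condition in (2) and keeps the optimization polynomial in $n$.

### 4.2 Sharpness of the Threshold

Here the base models are fixed, with $\boldsymbol x=\boldsymbol z$. A meta-learner may return any measurable score $\hat f:[0,1]^M\to\mathbb R$, whose AUC risk we denote by $R(\hat f)$. With $\ln_+=\max\{\ln,0\}$, let
$$D_0(r)=L\min\Big\{\frac L{\sqrt r},\sqrt M\Big\}\Big(1+\ln_+\frac{Mr}{L^2}\Big).$$

**Theorem 2.** *There is a universal constant $M_0$ with the following property. Let $M\ge M_0$, $8\le L\le\sqrt M$ and $r\in(0,1]$. Consider any possibly randomized meta-learner that receives $N$ positive observations and any number of negative ones. There is a distribution satisfying Assumption 1, with $r/4\le\xi\le r/2$, under which*
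$$\Pr\bigg\{R(\hat f)\ge\xi+c\,r\min\Big\{1,\sqrt{\frac{D_0(r)}{Nr}}\Big\}\bigg\}\ge\frac12 .$$

**Corollary 1.** *Let $M\ge M_0$, $L\ge8$ and $L^2/M\le r\le1$, all possibly depending on $N$. Consider the distributions satisfying Assumption 1 with $r/4\le\xi\le r$. Some meta-learner achieves $R(\hat f)\le(1+o_p(1))\xi$ uniformly over them if and only if*
$$\frac{Nr^{3/2}}{L^2\ln(eMr/L^2)}\to\infty .$$
*In that case Algorithm 1 with $k=\infty$ does so.*

**Remark:** In this range $D=D_0$, and the displayed quantity is $Nr/D(r)$. Sufficiency follows from (1), with $\beta\to0$ slowly. Necessity follows from Theorem 2 along a subsequence on which $Nr/D(r)$ is bounded. For $r<L^2/M$, the dimensions $D$ and $D_0$ differ by the factor $\ln(eL^2/(Mr))$.

**Remark:** The construction behind Theorem 2 explains the exponent $3/2$. A fraction $\sqrt\xi$ of each class can occupy a common score interval of length $\sqrt\xi/L$, contributing risk of order $\xi$. Averages of $L^2/\xi$ base models can reorder this interval. Only about $N\sqrt\xi$ observations are available to choose among those averages.

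### 4.3 Failure of the Surrogate Criterion

ELAM minimizes the empirical mean of $\ln(1+e^{-\boldsymbol w^\top(\tilde{\boldsymbol z}_i-\tilde{\boldsymbol z}_j)})$ over positive–negative pairs, subject to $\boldsymbol w\in[0,B]^M$.

**Proposition 1.** *There are a distribution and two fixed base models, one equal to the true conditional probability, that satisfy Assumption 1 with $L=4$ and have the following property. For every fixed $B>0$, the risk ratio of ELAM converges in probability to a constant greater than one.*

**Remark:** In this example $\xi$ is a positive constant and $\rho=0$, so Theorem 1 applies. Removing Assumption 8 therefore requires a change of criterion.

## 5 Conclusion

Under a density bound, cross-validated AUC stacking is asymptotically optimal without a calibration assumption. For fixed base models with $M\xi\ge L^2$, it succeeds whenever any meta-learner can succeed uniformly. For fixed $L$ and up to logarithms, its effective dimension is the square root of the one supplied by VC and margin bounds.

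Three gaps remain. When $M\xi<L^2$, our thresholds differ by a logarithmic factor. The factor $\ln(e/\varepsilon)$ in Theorem 1 does not affect the threshold, but Theorem 2 does not match it. Finally, the optimization is not convex, and we prove polynomial running time only in the cases described in Section 4.1.

## A Appendix

### A.1 Lemmas

Write $\mu G=\int G\,d\mu$. A *test* is a monotone, $2L$-Lipschitz function $G:\mathbb R\to[0,1]$. A probability measure $\tilde\mu$ is *$(a,r)$-close* to $\mu$ if
$$|\tilde\mu G-\mu G|\le a(\mu G+r)\quad\text{for every test }G.$$

**Lemma 1.** *Let $s$ have density at most $\Lambda$. Let $G:\mathbb R\to[0,1]$ be nondecreasing and $\Lambda$-Lipschitz, with $\mathbb EG(s)\le q^2$ for some $q>0$. For $u\ge0$,*
$$\mathbb E[G(s+u)-G(s-u)]\le2\Lambda u(2q+\Lambda u).$$

*Proof.* Put $b=q+\Lambda u$ and write $G=\min\{G,b\}+(G-b)_+$. The increment of the first part over $[x-u,x+u]$ has Lebesgue integral at most $2ub$, so it contributes at most $2\Lambda ub$. The increment of the second part is at most $2\Lambda u$ and vanishes unless $G(s)>q$. By Markov's inequality, that event has probability at most $q$. ∎

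**Lemma 2.** *Let $\mu,\nu$ have densities at most $L$, and put $R=(\mu\otimes\nu)\{s<s'\}$. Suppose $\tilde\mu,\tilde\nu$ are $(a,r)$-close to $\mu,\nu$ respectively, with $a\le1/2$. Then*
$$R-3a(R+r)\le(\tilde\mu\otimes\tilde\nu)\{s<s'\}\le(\tilde\mu\otimes\tilde\nu)\{s\le s'\}\le R+7a(R+r).$$

*Proof.* Let $F,\tilde F$ be the distribution functions of $\mu,\tilde\mu$, so that $R=\nu F$.

*Upper bound.* Define
$$\psi(y)=y-\frac{\tilde F(y)-F(y)}L,\qquad T(x)=\sup\{y:\psi(y)\le x\}.$$
The function $\psi$ is right-continuous, has only downward jumps, and differs from the identity by a bounded amount. Hence $\psi(T(x))=x$, that is,
$$\tilde F(T(x))-F(T(x))=L(T(x)-x). \tag{A.1}$$
Also $\psi(y')-\psi(y)\le2(y'-y)$ for $y'>y$. Thus $T(x')-T(x)\ge(x'-x)/2$ for $x'>x$.

It follows that $H(s)=\nu\{x:T(x)>x,\ T(x)\ge s\}$ is a test. Put $X=\int L(T(x)-x)_+\,d\nu(x)$. By (A.1), $X=\tilde\mu H-\mu H$. Since $F$ is $L$-Lipschitz, $\mu H\le R+X$. Closeness gives $X\le a(R+X+r)$, and so $X\le2a(R+r)$.

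The envelope $\overline G(x)=\sup_{y\ge x}\{\tilde F(y)-2L(y-x)\}$ is a test and dominates $\tilde F$. We bound it by considering two cases for $y\ge x$:

- If $y>T(x)$, then $\psi(y)>x$, which gives $\tilde F(y)\le F(x)+2L(y-x)$.
- If $y\le T(x)$, then (A.1) gives $\tilde F(y)\le F(x)+2L(T(x)-x)$.

Therefore $\overline G(x)\le F(x)+2L(T(x)-x)_+$, and
$$\tilde\nu\tilde F\le\tilde\nu\overline G\le(1+a)(R+2X)+ar\le R+7a(R+r).$$

*Lower bound.* Now let $\tilde F(y)=\tilde\mu(-\infty,y)$, define $\psi$ as before, and put $T(x)=\inf\{y:\psi(y)\ge x\}$. Equation (A.1) and the lower bound on the increments of $T$ still hold.

The test $H(s)=\nu\{x:s<T(x)<x\}$ has $\mu H\le R$. Hence
$$X:=\int L(x-T(x))_+\,d\nu(x)=\mu H-\tilde\mu H\le a(R+r).$$
The test $\underline G(x)=\inf_{y\le x}\{\tilde F(y)+2L(x-y)\}$ is at most $\tilde F$. The cases $y<T(x)$ and $T(x)\le y\le x$ show that $\underline G(x)\ge F(x)-2L(x-T(x))_+$. Consequently,
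$$\tilde\nu\tilde F\ge(1-a)(R-2X)-ar\ge R-3a(R+r).\qquad∎$$

**Lemma 3.** *Let $\mu$ have density at most $L$, and let the law of $s$ be $(a,r)$-close to $\mu$, with $0\le a\le1$. Suppose $\mathbb E(\tilde s-s)^2\le\rho^2$ and $\theta:=L\rho r^{-3/4}\le1$. Then the law of $\tilde s$ is $(C(a+\theta),r)$-close to $\mu$.*

*Proof.* We may assume $\theta>0$ and, by reflection, consider only nondecreasing tests $G$. Put $u=\theta\sqrt r/L$. Pointwise,
$$G(s-u)-\frac{2L(\tilde s-s)^2}u\le G(\tilde s)\le G(s+u)+\frac{2L(\tilde s-s)^2}u .$$
The error term has mean at most $2L\rho^2/u=2\theta r$. Lemma 1, with $q^2=\mu G+r$, gives $|\mu G(\cdot\pm u)-\mu G|\le C\theta(\mu G+r)$. Applying closeness to the tests $G(\cdot\pm u)$ completes the proof. ∎

**Lemma 4.** *Let $P$ be a law on $[0,1]^M$ under which $\boldsymbol w^\top\boldsymbol z$ has density at most $L$ for every $\boldsymbol w\in\mathcal W$. Let $\hat P$ be the empirical law of at least $N$ independent draws. Let $r\in(0,1]$, and suppose that $\varepsilon$, defined as in Theorem 1, is at most one. With probability at least $1-\beta/2$, simultaneously for all $\boldsymbol w\in\mathcal W$, the law of $\boldsymbol w^\top\boldsymbol z$ under $\hat P$ is $(C\varepsilon\ln(e/\varepsilon),r)$-close to its law under $P$.*

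*Proof.* Replacing $\boldsymbol z$ by $\boldsymbol 1-\boldsymbol z$ exchanges the two directions of monotonicity. It therefore suffices to treat nondecreasing tests $G$, with failure probability $\beta/4$. We may take $G$ constant on $(-\infty,0]$ and on $[1,\infty)$.

Write $s=\boldsymbol w^\top\boldsymbol z$ and $f=G(s)$. If $Pf>r$, we can multiply $G$ by $r/Pf$. So it is enough to prove
$$|(\hat P-P)f|\le Cr\varepsilon\ln(e/\varepsilon)\quad\text{whenever }Pf\le r. \tag{A.2}$$

**Step 1: Random approximations.** Put $q=\sqrt r$, $J=\lfloor\log_2(1/\varepsilon)\rfloor$, $J'=\lfloor\log_2(1/q)\rfloor$ and $\tau_j=2^jq$. For $-J\le j\le J'$, set
$$\delta_j=\frac{\tau_j}{2L},\qquad \ell_j=1+2\max\{j,0\},\qquad k_j=\Big\lceil\frac{\ell_j}{\delta_j^2}\Big\rceil,\qquad a_j=\begin{cases}\tau_j,&j\ge1,\\ \tau_j^2,&j\le0.\end{cases}$$
Discretize $G$ by
$$\Gamma_j(x)=a_j\big\lfloor G(\delta_j\lfloor x/\delta_j\rfloor-\delta_j)/a_j\big\rfloor .$$
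This function is nonnegative and nondecreasing, and
$$G(x-2\delta_j)-a_j\le\Gamma_j(x)\le G(x-\delta_j). \tag{A.3}$$

Let $\boldsymbol w_j\in\mathcal W_{k_j}$ be the average of $k_j$ independent vertices of $\mathcal W$, drawn with probabilities $\boldsymbol w$. Write $\mathbb E'$ and $\Pr'$ for expectation and probability over these draws. Put
$$s_j=\boldsymbol w_j^\top\boldsymbol z,\qquad g_j=\Gamma_j(s_j),\qquad g_{J'+1}=0,\qquad e_j=g_j-f.$$
For each $\boldsymbol z$, Hoeffding's inequality gives
$${\Pr}'\{|s_j-s|>t\delta_j\}\le2e^{-2\ell_jt^2}. \tag{A.4}$$

We now count the possible functions $g_j$. Let $h(t)=\min\{t,M\}(1+|\ln(t/M)|)$. Then $\ln|\mathcal W_k|\le\ln\binom{M+k}k\le2h(k)$. The function $\Gamma_j$ is determined by a nondecreasing sequence of at most $1/\delta_j+2$ terms, chosen from at most $1/a_j+1$ values. Hence, over all $G$ and $\boldsymbol w$, there are at most $e^{H_j}$ pairs $(\Gamma_j,\boldsymbol w_j)$, where
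$$H_j=2h(k_j)+\frac{CL}{\tau_j}\times\begin{cases}1,&j\ge1,\\ \ln(e/\tau_j),&j\le0.\end{cases}$$
Set $H_{J'+1}=0$.

**Step 2: Entropy sums.** We claim that
$$\sum_{j=1}^{J'}\tau_jH_j\le CD(r),\qquad \frac{\tau_j^2H_j}q\le CD(r)\quad(j\le0). \tag{A.5}$$
Put $\kappa=L^2/r$, $v=\ln(\kappa/M)$ and $\chi(t)=(1+|t|)e^{-|t|/2}$. The function $h$ is nondecreasing and $h(t)/t$ is nonincreasing. Thus $h(k_j)\le8\ell_jh(4^{-j}\kappa)$. Direct calculation gives
$$\tau_jh(4^{-j}\kappa)=L\sqrt M\,\chi(v-j\ln4).$$
The sum $\sum_{j\ge1}(1+2j)\chi(v-j\ln4)$ is at most $C\chi(v)$ when $v\le0$, and at most $C(1+v)$ when $v>0$. In each case, $L\sqrt M$ times this bound equals $CD(r)$. For $j\le0$, we have $\tau_j^2h(4^{-j}\kappa)/q\le qh(\kappa)\le D(r)$.

The second term of $H_j$ contributes at most $CL\ln(e/q)$ to either expression in (A.5). This is at most $CD(r)$, because
$$\ln(e/q)\le1+\ln\kappa\le C\sqrt{\min\{\kappa,M\}}\,(1+|v|).$$

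**Step 3: Approximation errors.** Let $V_j=\mathbb E'P[e_j^2\exp(|e_j|/\tau_j)]$. For integers $m\ge1$, define
$$\omega_{j,m}=G(s+3m\delta_j)-G(s-3m\delta_j).$$
The Lipschitz property and Lemma 1 give
$$\omega_{j,m}\le6m\tau_j,\qquad P\omega_{j,m}\le Cm^2\tau_j(q+\tau_j). \tag{A.6}$$
If $|s_j-s|\le m\delta_j$, the value of $G$ that is rounded to form $g_j$ lies within $\omega_{j,m}$ of $f$. Rounding reduces that value by at most the smaller of $a_j$ and the value itself. Therefore
$$|e_j|\le\min\{f,a_j\}+2\omega_{j,m}\le13m\tau_j. \tag{A.7}$$
Split according to the smallest such $m$. By (A.4), that value of $m$ has conditional probability at most $2e^{-2\ell_j(m-1)^2}$, which is summable against $e^{13m}$ times any power of $m$. Using (A.6) and (A.7), we obtain
$$V_j\le C(\tau_j^4+\tau_j^2q)\le C\tau_j^2q\qquad(j\le0). \tag{A.8}$$

For $1\le j\le J'$, we treat $m=1$ separately. In that case (A.3) gives $0\le g_j\le f$, so $|e_j|\le\min\{f,13\tau_j\}$. Bounding the terms $m\ge2$ as before gives
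$$V_j\le CP\min\{f,\tau_j\}^2+C\tau_j^3e^{-4j}.$$
This also holds for $j=J'+1$, where $e_j=-f$ and $\tau_j>1$. Since the $\tau_j$ form a geometric sequence, $\sum_j\min\{f^2/\tau_j,\tau_j\}\le4f$. Hence
$$\sum_{j=1}^{J'+1}\frac{V_j}{\tau_j}\le Cr. \tag{A.9}$$

**Step 4: Chaining.** For a fixed bounded function $g$ and $\lambda,t>0$, Chernoff's method and the inequality $e^x\le1+x+x^2e^{|x|}$ show that
$$|(\hat P-P)g|\le\lambda P[g^2e^{\lambda|g|}]+\frac t{\lambda N} \tag{A.10}$$
with probability at least $1-2e^{-t}$. Choose
$$\lambda_j=\begin{cases}\varepsilon/(4\tau_j),&j\ge0,\\ \varepsilon q/(4\tau_j^2),&j\le0,\end{cases}\qquad t_j=C(H_j+H_{j+1})+\ln(1/\beta).$$
Since $\tau_j\ge\varepsilon q$, we have $\lambda_j\le1/(4\tau_j)$.

Apply (A.10), with parameters $(\lambda_j,t_j)$, to every possible difference $\Delta_j=g_j-g_{j+1}$. Because $H_j\ge1/\tau_j\ge2^{J'-j}$, all these inequalities hold together with probability at least $1-\beta/8$ when the constant in $t_j$ is large. This event does not depend on $G$ or $\boldsymbol w$.

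We have $|\Delta_j|\le2\max\{|e_j|,|e_{j+1}|\}$, and so
$$\mathbb E'P[\Delta_j^2e^{\lambda_j|\Delta_j|}]\le4(V_j+V_{j+1}).$$
Average (A.10) over the random weights and sum over $j$:
$$|(\hat P-P)\mathbb E'g_{-J}|\le\sum_{j=-J}^{J'}\Big[4\lambda_j(V_j+V_{j+1})+\frac{t_j}{\lambda_jN}\Big].$$
By (A.8) and (A.9), the first terms sum to at most $C(J+1)\varepsilon r$. The sequence $1/\lambda_j$ is increasing and has sum at most $C/\varepsilon$. Together with (A.5), this bounds the sum of the second terms by
$$C(J+1)\frac{D(r)+\ln(1/\beta)}{\varepsilon N}=C(J+1)\varepsilon r. \tag{A.11}$$

**Step 5: The remainder.** It remains to control $\mathbb E'e_{-J}=\mathbb E'g_{-J}-f$. Drop the index $-J$ from $\tau,\delta,\Gamma,\omega$, write $s'=s_{-J}$, and put $b_m=e^{-2(m-1)^2}$. Note that $\tau\le q$ and $\tau<2\varepsilon q$. By (A.4) and (A.7),
$$|\mathbb E'e_{-J}|\le\tau^2+4\sum_{m\ge1}b_m\omega_m .$$
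To dominate the right side by members of a finite class, define
$$\Omega(x)=\sum_{m\ge1}b_m[\Gamma(x+6m\delta)-\Gamma(x-6m\delta)].$$
By (A.3), $0\le\Omega\le C\tau$. Also by (A.3), $\sum_mb_m\omega_m\le\Omega(s')+C\tau^2$ on the event $|s'-s|\le\delta$. This event has conditional probability at least $1-2e^{-2}>1/2$. Thus, for every $\boldsymbol z$,
$$|\mathbb E'e_{-J}|\le C\tau^2+8\,\mathbb E'\Omega(s'). \tag{A.12}$$

If $|s'-s|\le m'\delta$ for an integer $m'\ge1$, the $m$-th bracket in $\Omega(s')$ is at most $\omega_{2m+m'}+\tau^2$. So (A.4) and (A.6) give $\mathbb E'P\,\Omega(s')\le C\tau q\le C\varepsilon r$.

There are at most $e^{H_{-J}}$ possible functions $\boldsymbol z\mapsto\Omega(s')$. Apply (A.10) to all of them, with parameters $(\lambda_{-J},t_{-J})$. With probability at least $1-\beta/8$, each satisfies
$$\hat P\,\Omega(s')\le CP\,\Omega(s')+\frac{t_{-J}}{\lambda_{-J}N}.$$
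Averaging, and using (A.11) and (A.12), gives $(\hat P+P)|\mathbb E'e_{-J}|\le C(J+1)\varepsilon r$. With Step 4, this proves (A.2). ∎

### A.2 Proof of Theorem 1

Given the labels, the vectors $\boldsymbol z(\boldsymbol x_i)$ are i.i.d. within each class. Apply Lemma 4 to both classes and work on the resulting event, which has probability at least $1-\beta$. Suppose $\alpha\le c$.

By Jensen's inequality, for every $\boldsymbol w\in\mathcal W$ the out-of-fold scores differ from the reference scores by at most $\rho^2$ in empirical mean square within each class. The same holds for the refitted scores in population mean square.

Lemma 3 now shows that the empirical laws of the out-of-fold scores and the population laws of the refitted scores are $(C\alpha,r)$-close to the corresponding reference laws. That lemma is applied to the realized data, so dependence between folds plays no role. Lemma 2 gives, for all $\boldsymbol w\in\mathcal W$,
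$$|CV(\boldsymbol w)-R^*(\boldsymbol w)|+|R(\boldsymbol w)-R^*(\boldsymbol w)|\le C\alpha\big(R^*(\boldsymbol w)+r\big). \tag{A.13}$$

Next we show that
$$\min_{\mathcal W_k}R^*\le\xi+C\alpha r. \tag{A.14}$$
Assumption 1 makes $R^*$ continuous, so it has a minimizer $\boldsymbol w^\circ\in\mathcal W$. This settles the case $k=\infty$.

For finite $k$, put $\delta=k^{-1/2}$ and $s^\pm=\boldsymbol w^{\circ\top}\boldsymbol z(\boldsymbol x^\pm)$. Let $\boldsymbol w'$ be the average of $k$ independent vertices drawn with probabilities $\boldsymbol w^\circ$. By Hoeffding's inequality, a pair with $(m-1)\delta<s^+-s^-\le m\delta$ is reversed or tied by $\boldsymbol w'$ with probability at most $e^{-(m-1)^2/2}$. Lemma 1, applied to $s^-$ and the distribution function of $s^+$, gives
$$\Pr\{0<s^+-s^-\le m\delta\}\le2Lm\delta(2\sqrt r+Lm\delta).$$
Summing over $m$ yields $\mathbb E'R^*(\boldsymbol w')\le\xi+CL\delta(\sqrt r+L\delta)$. Since $L\delta\le\alpha\sqrt r$, this proves (A.14).

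Because $\hat{\boldsymbol w}$ minimizes $CV$ over $\mathcal W_k$, (A.13), (A.14) and $\xi\le r$ give
$$(1-C\alpha)R^*(\hat{\boldsymbol w})\le\xi+C\alpha r.$$
For small $c$, it follows that $R^*(\hat{\boldsymbol w})\le\xi+C\alpha r$. Another use of (A.13) gives both $R(\hat{\boldsymbol w})\le\xi+C\alpha r$ and $\inf_{\mathcal W}R\ge\xi-C\alpha r$. This is (1).

Finally, suppose (2) holds. Since $D\ge1$, we have $N\xi\to\infty$. Take $r=\xi$ and $\beta=e^{-\sqrt{N\xi}}$. Then $\beta\to0$ and $\alpha\xrightarrow{p}0$, so (1) proves asymptotic optimality. ∎

### A.3 Proof of Theorem 2

**Step 1: Construction.** Let $d$ be the largest odd integer not exceeding $\min\{L^2/(16r),M/M_0\}$. Put
$$\delta=d^{-1/2},\qquad \pi_-=\min\{1,L\delta/4\},\qquad\pi_+=r/\pi_- .$$
Since $\pi_-^2\ge r$, we have $\pi_+\le\pi_-$. For a set $S\subset\{1,\dots,M\}$ of size $d$ and $\boldsymbol\sigma\in\{-1,1\}^M$, let
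$$g_S(\boldsymbol\sigma)=\operatorname{sign}\sum_{m\in S}\sigma_m .$$
Fix $\gamma\in(0,1/2]$, to be chosen below. Set $\boldsymbol z=\frac12\boldsymbol 1+\frac18\boldsymbol\zeta$, where $\boldsymbol\zeta$ is generated as follows.

- An observation from class $\pm$ is *hard* with probability $\pi_\pm$. In that case $\boldsymbol\zeta=\boldsymbol\sigma+V\boldsymbol 1$, where $V$ is uniform on $[-\delta,\delta]$ and independent of $\boldsymbol\sigma$. For negatives, $\boldsymbol\sigma$ is uniform. For positives, it has density $1+\gamma g_S$ with respect to the uniform law.
- Otherwise $\boldsymbol\zeta=\pm U\boldsymbol 1$, with the sign of the class and $U$ uniform on $[3,4]$.

For any $\boldsymbol w\in\mathcal W$, hard observations have $\boldsymbol w^\top\boldsymbol\zeta\in[-2,2]$. The class-conditional densities of $\boldsymbol w^\top\boldsymbol z$ are therefore at most $8\max\{1,\pi_-/(2\delta)\}\le L$. So Assumption 1 holds.

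**Step 2: Risks.** For a score $f$, define
$$\varphi_f(\boldsymbol\sigma)=\mathbb E[\operatorname{sign}(f(\boldsymbol z)-f(\boldsymbol z'))\mid\boldsymbol\sigma],$$
where $\boldsymbol z,\boldsymbol z'$ are independent hard negatives and $\boldsymbol\sigma$ is the sign vector of $\boldsymbol z$. Inner products below refer to the uniform law. Counting only pairs of hard observations gives
$$R(f)\ge\frac r2\big(1-\gamma\langle g_S,\varphi_f\rangle\big). \tag{A.15}$$
Equality holds for stacked scores, since they order every other pair correctly. In particular, $\xi\ge r/4$.

Consider equal weights on $S$. Put $X=d^{-1}\sum_{m\in S}\sigma_m$ and $Y=V-V'-X'$, where primes denote independent copies. Since $Y$ is continuous, symmetric and independent of $X$,
$$\langle g_S,\varphi_f\rangle=\mathbb E[\operatorname{sign}(X)\operatorname{sign}(X+Y)]=\Pr\{|Y|<|X|\}.$$
We have $\mathbb EX^2=\delta^2$ and $\mathbb EX^4\le3\delta^4$. The Paley–Zygmund inequality gives $\Pr\{|X|\ge\delta/2\}\ge3/16$, and Chebyshev's inequality gives $\Pr\{|X'|\le3\delta/2\}\ge5/9$. Given any such $X'$, the event $|Y|<\delta/2$ has probability at least $1/8$. The product of these three numbers exceeds $c_0:=1/100$. Hence
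$$\frac r4\le\xi\le\frac r2(1-c_0\gamma). \tag{A.16}$$

**Step 3: One score is good for few sets.** Call $S$ *good for $f$* if $\langle g_S,\varphi_f\rangle\ge c_0/2$. Using the Fourier–Walsh coefficients of $\varphi_f$, define $u_m\ge0$ by
$$u_m^2=\sum_{A\ni m}\frac{\hat\varphi_f(A)^2}{|A|}.$$
These are the Shapley shares of the variance (Owen, 2014), and $\sum_mu_m^2\le1$. By symmetry, the corresponding shares of $g_S$ are $1/d$ on $S$ and zero elsewhere. As $g_S$ has mean zero, the Cauchy–Schwarz inequality gives
$$\langle g_S,\varphi_f\rangle=\sum_m\sum_{A\ni m}\frac{\hat g_S(A)\hat\varphi_f(A)}{|A|}\le\frac1{\sqrt d}\sum_{m\in S}u_m .$$

Put $c_1=c_0^2/16$ and $I=\{m:u_m>c_0/(4\sqrt d)\}$, so that $|I|\le d/c_1$. If $S$ is good, then $\sum_{m\in S\cap I}u_m\ge c_0\sqrt d/4$. By Cauchy–Schwarz again, $|S\cap I|\ge c_1d$. The fraction of sets that are good for $f$ is therefore at most
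$$2^d\Big(\frac d{c_1M}\Big)^{c_1d}\le p:=\exp\Big(-\frac{c_1}2d\ln\frac Md\Big)\le\frac1{16}.$$
Both inequalities hold for sufficiently large $M_0$, because $M/d\ge M_0$.

**Step 4: Information bound.** Draw $S$ uniformly. Compare the joint law of $S$, the data and the learner's randomness with the same law at $\gamma=0$. Only hard positives distinguish the two laws. Bounding the Kullback–Leibler divergence of their sign vectors by the $\chi^2$-divergence shows that the total divergence is at most $N\pi_+\gamma^2$.

At $\gamma=0$, the output $\hat f$ is independent of $S$, so $S$ is good for $\hat f$ with probability at most $p$. Data processing applied to this event, as in Fano's inequality, gives
$$\Pr\{S\text{ is good for }\hat f\}\le\frac{N\pi_+\gamma^2+\ln2}{\ln(1/p)}.$$
Choose
$$\gamma^2=\min\Big\{\frac14,\frac{\ln(1/p)}{4N\pi_+}\Big\}.$$
The probability is then at most $1/2$. By (A.15) and (A.16), there is a fixed $S$ under which $R(\hat f)-\xi\ge c_0r\gamma/4$ with probability at least $1/2$.

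It remains to evaluate $\gamma$. We have $d\ge c\min\{L^2/r,M\}\ge cL^2$, and hence $d\pi_-\ge cL\sqrt d$. Also $\ln(M/d)\ge c\,(1+\ln_+(Mr/L^2))$. Thus
$$\frac{\ln(1/p)}{N\pi_+}=\frac{c_1d\pi_-\ln(M/d)}{2Nr}\ge\frac{cD_0(r)}{Nr}.\qquad∎$$

### A.4 Proof of Proposition 1

Let $\eta$ be uniform on $[1/4,3/4]$, let $V$ be independent and uniform on $[0,1]$, and let $\Pr(y=1\mid\eta,V)=\eta$. Put $g=\ln(\eta/(1-\eta))$ and
$$z_1=\eta,\qquad z_2=(g+2+V)/5 .$$
Both predictions lie in $[0,1]$. Every convex combination of them has derivative at least $4/5$ in $\eta$. The class-conditional densities of $\eta$ are at most $3$, so Assumption 1 holds with $L=4$.

Let $\Phi$ be the population pairwise logistic risk. Minimizing it separately for each unordered pair of feature values shows that its minimizers over all scores are exactly $g$ plus a constant. On $[0,B]^2$, the map $\boldsymbol w\mapsto\Phi(\boldsymbol w^\top\boldsymbol z)$ is strictly convex, and so has a unique minimizer $\boldsymbol w^\dagger$.

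Suppose $w_2^\dagger=0$. Let $\dot\Phi$ be the derivative of $\Phi$ at $f_0=w_1^\dagger\eta$, which is a linear functional. Optimality on the box gives $\dot\Phi(f_0)\le0$ and $\dot\Phi(z_2)\ge0$. The functional vanishes on constants and, by independence, on $V$. Hence
$$\dot\Phi(g-f_0)=5\dot\Phi(z_2)-\dot\Phi(f_0)\ge0.$$
Convexity then gives $\Phi(g)\ge\Phi(f_0)$. This is impossible, because $g-f_0$ is not constant. Therefore $w_2^\dagger>0$.

The two classes have equal probability, so any score $f$ without ties satisfies
$$R(f)-R(\eta)=2\,\mathbb E\big[|\eta-\eta'|\,\mathbb I\{(f-f')(\eta-\eta')<0\}\big],$$
where primes denote an independent copy. Thus $\xi=R(\eta)>0$. Since $w_2^\dagger>0$, the noise $V$ reverses the order of $\eta$ and $\eta'$ with positive probability. Hence $R(\boldsymbol w^\dagger)>\xi$.

The empirical surrogate converges pointwise in probability, by the law of large numbers for two-sample U-statistics. It is uniformly Lipschitz on the compact box, so the convergence is uniform. The ELAM weights therefore converge in probability to $\boldsymbol w^\dagger$. Since $R$ is continuous there, the risk ratio converges to $R(\boldsymbol w^\dagger)/\xi>1$. ∎
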